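# Sharp Generalization Bounds for the Empirical Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The K-hyperplane hinge-minimax classifier replaces its $m$ negative examples by their mean and covariance. A region $C\subset\mathbb R^d$ is charged its empirical minimax risk $\hat M(C)$, the largest probability compatible with these estimates. We determine how far the true probability $P(C)$ can exceed this risk. For every distribution, with probability at least $1-\delta$, all Borel sets satisfy $\sqrt{P(C)}\le\sqrt{\hat M(C)}+\sqrt{\Gamma/m}$. Here $\Gamma\le 2(d+1)+8\log(2/\delta)$, and $\Gamma=(1+o(1))d$ when $\log(2/\delta)=o(d)$. No assumption on norms, moments, eigenvalues or the number of hyperplanes is needed. For $1\ll d\ll m$, a single hyperplane with nearly zero empirical risk attains the leading constant. When $d/m$ tends to a limit in $(0,1)$, unions of boundedly many half-spaces come arbitrarily close to the bound at every risk level where it is nontrivial. We also find the optimal order of the gap between the population and empirical minimax risks, for data in the unit ball with covariance at least $\alpha I$, $\alpha\le1/(4d)$.

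## 1. Introduction

Means and covariances are a convenient summary of a large class of training examples. The minimax risk (Lanckriet et al., 2003) turns this summary into an error bound by taking the worst distribution with the given moments. Osadchy, Hazan & Keren (2015) applied it to the negative class of a classifier that intersects $K$ half-spaces, and Raviv et al. (2018) extended the construction to unions of such intersections. In practice the moments are estimated, and the region is chosen after seeing the estimates. The computed risk may then be smaller than the true error.

Osadchy et al. control this effect by comparing the empirical minimax risk with its population version. For data in the unit ball whose true and sample covariances have eigenvalues at least $\alpha$, their Theorem 3 states a gap of order $K\alpha^{-2}/\sqrt m$. These assumptions force $\alpha\le 1/d$, so this is at least $Kd^2/\sqrt m$. Bounded support also underlies the confidence regions for moments of Delage & Ye (2010), while Honorio & Jaakkola (2014) give PAC-Bayesian guarantees.

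Two existing approaches avoid assumptions on the distribution. Saw et al. (1984) and Stellato et al. (2017) prove Chebyshev inequalities with estimated moments for the exterior of a sample ellipsoid. For a convex set at sample Mahalanobis distance $\Delta$ they give about $d/\Delta^2+d/m$, whereas the minimax risk is $1/(1+\Delta^2)$. Alternatively, one can enclose a convex set in a half-space and apply relative VC bounds (Vapnik, 1998). This costs a term of order $d\log(m/d)/m$. The logarithm is inherent in counting errors, since $m$ uniform points on a circle leave an empty cap with mass of order $(\log m)/m$; see Kontorovich & Larsen (2026) for a recent study of half-spaces. Counting gives no uniform bound over arbitrary sets.

We show that, for every distribution $P$ and with high probability,
$$\sqrt{P(C)}\le\sqrt{\hat M(C)}+(1+o(1))\sqrt{d/m}\qquad\text{for all Borel sets }C,$$
where $o(1)$ refers to $d\to\infty$. Thus the factor $K$, the eigenvalue and the logarithm all disappear. If the covariance is finite and its estimate is regularized, an effective dimension replaces $d$. We give examples showing that the constant 1 cannot be lowered. We also show that passing through the population minimax risk necessarily costs more in the worst case. The hinge term for the positive class is not treated here, and any bound for it can be added to ours.

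The proof shows that the sample second moments dominate those of a slightly down-weighted copy of $P$. The closest results are lower bounds on sample covariance matrices (Srivastava & Vershynin, 2013; Oliveira, 2013; Yaskov, 2014; Koltchinskii & Mendelson, 2015; Mourtada, 2022). They compare with $P$ itself, and so depend on its moment or small-ball parameters. We borrow the use of a matrix barrier from Batson et al. (2012) and Srivastava & Vershynin (2013). The leave-one-out trace argument comes from the standard proof of the Marchenko–Pastur law.

## 2. Background

Let $P$ be the distribution of the negative class on $\mathbb R^d$, and let $x_1,\dots,x_m$ be an i.i.d. sample from it. Write
$$\hat\mu=\frac1m\sum_i x_i,\qquad \hat\Sigma=\frac1m\sum_i(x_i-\hat\mu)(x_i-\hat\mu)^\top .$$
The mean and covariance of $P$, when they exist, are $\mu$ and $\Sigma$. The symbols $\Pr$ and $\mathbb E$ refer to the sample, and $x[j]$ is the $j$th coordinate of $x$. Half-spaces may have a bias term.

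Let $Z(\mu,\Sigma)$ consist of the distributions with mean $\mu$ and covariance $\Sigma$. For a Borel set $C$ and $\rho\ge0$, define
$$M(C)=\sup_{Q\in Z(\mu,\Sigma)}Q(C),\qquad \hat M_\rho(C)=\sup_{Q\in Z(\hat\mu,\hat\Sigma+\rho I)}Q(C),\qquad \hat M=\hat M_0 .$$
For a closed convex set and an invertible covariance, the supremum equals $1/(1+\Delta^2)$, where $\Delta$ is the Mahalanobis distance from the mean to the set (Marshall & Olkin, 1960). The K-hyperplane classifier errs on a negative point exactly when that point lies in the convex set $\{x:W^\top x\ge0\}$.

If $q$ is a nonnegative polynomial of degree at most two and $q\ge1$ on $C$, Markov's inequality gives
$$\hat M(C)\le\frac1m\sum_i q(x_i).\tag{1}$$

We treat two settings together.

- If $\rho=0$, then $P$ is arbitrary, and we set $d_0=d$.
- If $\rho>0$, we assume that $\Sigma$ is finite and set $d_\rho=\operatorname{tr}\big(\Sigma(\Sigma+\rho I)^{-1}\big)$. By translation invariance we may then take $\mu=0$.

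## 3. Minimax Risk and True Error

We first reduce the comparison of $P(C)$ and $\hat M_\rho(C)$, over all sets, to a single statistic. Put $z=(1,x)\in\mathbb R^{d+1}$ and $R=\operatorname{diag}(0,\rho I)$. For a finite multiset $S$, let $G_S=\sum_{x\in S}zz^\top$. In this section $S$ is the training sample and $B=G_S/m+R$. A measure $Q$ belongs to $Z(\hat\mu,\hat\Sigma+\rho I)$ if and only if $\int zz^\top dQ=B$.

**Lemma 1**
If a measure $\nu$ satisfies $\int zz^\top d\nu\preceq B$, then $\nu(C)\le\hat M_\rho(C)$ for every Borel set $C$.

*Proof.* Let $0<s<1$. The matrix $B-s\int zz^\top d\nu$ is positive semidefinite, and its top left entry $r$ is at least $1-s$. After division by $r$, its first column specifies a mean and its Schur complement specifies a covariance. The matrix therefore equals $r\int zz^\top dQ'$ for a possibly degenerate Gaussian $Q'$. Hence $s\nu+rQ'\in Z(\hat\mu,\hat\Sigma+\rho I)$, and $s\nu(C)\le\hat M_\rho(C)$. Let $s\uparrow1$. □

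### 3.1. The deficit of a sample

We will apply Lemma 1 to $d\nu=(1-a)^2dP$, with $a$ small in $L_2(P)$. For $A\succeq0$, let
$$q_A(x)=z^\top Az,\qquad a_A=\frac{q_A}{1+q_A},\qquad F(A)=\int a_A\,dP .$$
The function $F$ is continuous and concave, with values in $[0,1]$. For $t\ge0$ and $G\succeq0$, define the *deficit*
$$\Psi_t(G)=\sup_{A\succeq0}\big\{tF(A)-\operatorname{tr}\big(A(G+tR)\big)\big\}.$$

Clearly $0\le\Psi_t(G)\le t$. The deficit is convex and nonincreasing in $G$, and $\Psi_t(G+\varepsilon I)\uparrow\Psi_t(G)$ as $\varepsilon\downarrow0$. It is also convex and 1-Lipschitz in $t$, because only matrices with $0\le F(A)-\operatorname{tr}(AR)\le1$ matter in the supremum.

**Lemma 2**
For every sample $S$ of size $m$ and every Borel set $C$,
$$\sqrt{P(C)}\le\sqrt{\hat M_\rho(C)}+\sqrt{\Psi_m(G_S)/m}.$$

*Proof.* Fix $\varepsilon>0$. The function $F(A)-\operatorname{tr}(A(B+\varepsilon I))$ attains its maximum at some $A\succeq0$. Put $a=a_A$. Comparing $A$ with $A+suu^\top$ for each vector $u$, and applying Fatou's lemma as $s\downarrow0$, gives
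$$\int(1-a)^2zz^\top dP\preceq B+\varepsilon I.\tag{2}$$
Differentiating along $sA$ at $s=1$ gives $\int a(1-a)\,dP=\operatorname{tr}(A(B+\varepsilon I))$. Therefore
$$\int a^2dP=F(A)-\operatorname{tr}(A(B+\varepsilon I))\le\Psi_m(G_S)/m .$$

Consider all functions $a:\mathbb R^d\to[0,1]$ that satisfy (2) and $\int a^2dP\le\Psi_m(G_S)/m$. They form a nonempty, bounded, convex subset of $L_2(P)$, which is closed by Fatou's lemma. These sets are weakly compact and nested in $\varepsilon$. Hence some $a$ satisfies both conditions with $\varepsilon=0$. For this $a$,
$$\sqrt{P(C)}\le\|(1-a)1_C\|_{L_2(P)}+\|a\|_{L_2(P)},$$
and Lemma 1 bounds the first term by $\sqrt{\hat M_\rho(C)}$. □

## 4. Bound

The deficit is a supremum over about $d^2/2$ parameters. We show that it is nevertheless at most about $n:=d_\rho+1$. We first add a barrier that limits the influence of each example. We then use it to bound the mean and the exponential moments of the deficit.

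### 4.1. The influence of one example

Fix $t>0$. For $\Lambda\succ0$, let $A(\Lambda)$ maximize
$$tF(A)-\operatorname{tr}(A\Lambda)+\log\det A$$
over $A\succ0$. The objective is strictly concave and tends to $-\infty$ at the boundary and at infinity. The maximizer thus exists, is unique, and is continuous in $\Lambda$. Since $(1-a_A)^2\|z\|^2\le1/\lambda_{\min}(A)$, we may differentiate under the integral for any $P$. The optimality condition is
$$\Lambda=t\nabla F(A)+A^{-1},\qquad \nabla F(A)=\int(1-a_A)^2zz^\top dP.\tag{3}$$

Without the term $F$, the next lemma would be an equality, by the Sherman–Morrison formula.

**Lemma 3**
Let $z\neq0$, $h_0=z^\top A(\Lambda)z$ and $h_1=z^\top A(\Lambda+zz^\top)z$. Then $h_1\ge h_0/(1+h_0)$.

*Proof.* Denote the two maximizers by $A_0$ and $A_1$. By (3),
$$zz^\top=t\big(\nabla F(A_1)-\nabla F(A_0)\big)+A_1^{-1}-A_0^{-1}.$$
Take the trace inner product with $A_0-A_1$. The gradient term is nonnegative because $F$ is concave, so
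$$h_0-h_1\ge\operatorname{tr}\big(A_1^{-1}A_0+A_0^{-1}A_1-2I\big)=\sum_j\varphi(r_j).$$
Here $\varphi(r)=r+1/r-2$, and the $r_j$ are the eigenvalues of $A_0^{-1/2}A_1A_0^{-1/2}$. The ratio $h_1/h_0$ lies between the extreme eigenvalues, and $\varphi$ is convex and nonnegative. Hence
$$h_0-h_1\ge\varphi(h_1/h_0)=\frac{(h_0-h_1)^2}{h_0h_1}.$$
This implies $h_0-h_1\le h_0h_1$, which is the claim. □

### 4.2. The deficit of a Poisson sample

In this subsection $S$ consists of a Poisson number of independent draws from $P$, with mean number $t$. We write $S+x$ and $S-x$ for adding and deleting one point. For nonnegative measurable $g$, the Mecke formula (Last & Penrose, 2017) states that
$$\mathbb E\sum_{x\in S}g(S-x,x)=t\,\mathbb E\int g(S,x)\,dP(x).\tag{4}$$

The next lemma, with $H=1$ and $\theta\downarrow0$, gives $\mathbb E\Psi_t(G_S)\le n$. The general weight is needed for the tail.

**Lemma 4**
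Let $H=H(S)$ be positive, bounded and measurable, with $H(S+x)\le H(S)$. Put $b_S(x)=1-H(S+x)/H(S)$. Then for $0<\theta<1$,
$$\Big(1-\frac\theta2\Big)\mathbb E[H\Psi_t(G_S)]\le n\,\mathbb EH+\frac t{2\theta}\,\mathbb E\Big[H\int b_S^2\,dP\Big].$$

*Proof.* Fix $\varepsilon>0$. Let $D=tR+\varepsilon I$ and $A_S=A(G_S+D)$, and write $q_S,a_S$ for the functions associated with $A_S$.

For $q\ge0$ and real $y$ we have $q/(1+q)\le y^2+(1-y)^2q$. Apply this with $y=a_S(x)$, and note that $t\nabla F(A_S)\preceq G_S+D$ by (3). For every $A\succeq0$ we obtain $tF(A)\le t\int a_S^2dP+\operatorname{tr}(A(G_S+D))$. Thus
$$\Psi_t(G_S+\varepsilon I)\le t\int a_S^2\,dP.\tag{5}$$

Next, multiply (3) by $A_S$ and take traces. Since (3) also gives $A_S\succeq(G_S+D)^{-1}$,
$$\sum_{x\in S}q_S(x)-t\int a_S(1-a_S)\,dP=d+1-\operatorname{tr}(A_SD)\le T(G_S),\tag{6}$$
where $T(G)=d+1-\operatorname{tr}((G+D)^{-1}D)$.

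We claim that $\mathbb E[H\,T(G_S)]\le n\,\mathbb EH$. For $\rho=0$ this follows from $T\le d+1$. For $\rho>0$, formula (4) and the monotonicity of $H$ give $\mathbb E[HG_S]/\mathbb EH\preceq t\operatorname{diag}(1,\Sigma)$. The function $T$ is concave and nondecreasing, and $T(t\operatorname{diag}(1,\Sigma))\le1+d_\rho$. Jensen's inequality proves the claim.

Lemma 3 gives $q_S(x)\ge a_{S-x}(x)$ for $x\in S$. By (4),
$$\mathbb E\Big[H\sum_{x\in S}q_S(x)\Big]\ge t\,\mathbb E\int H(S+x)\,a_S(x)\,dP(x)=t\,\mathbb E\Big[H\int(1-b_S)a_S\,dP\Big].$$
Multiplying (6) by $H$ and taking expectations now yields
$$t\,\mathbb E\Big[H\int(a_S^2-a_Sb_S)\,dP\Big]\le n\,\mathbb EH .$$
Use $ab\le\theta a^2/2+b^2/(2\theta)$ and (5), and let $\varepsilon\downarrow0$ by monotone convergence. □

One point from a heavy-tailed distribution can remove most of the deficit, so $b_S$ need not be uniformly small. We control it by differentiating in the sample size.

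**Lemma 5**
Let $0<\theta<1$ and $\lambda=\theta^2/2$. For all $t\ge0$,
$$Y(t):=\mathbb E\,e^{\lambda\Psi_t(G_S)}\le\exp\Big(\frac{\lambda n}{1-\theta}\Big).$$

*Proof.* Let $H=e^{\lambda\Psi_t(G_S)}$, which satisfies the conditions of Lemma 4. All derivatives below are right derivatives. We have
$$Y(t)=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\,\mathbb E\exp\big(\lambda\Psi_t(G_{\{x_1,\dots,x_k\}})\big).$$
The deficit lies in $[0,t]$ and is convex and 1-Lipschitz in $t$. Hence $Y$ is continuous, and dominated convergence gives
$$tY'(t)=\mathbb E[(|S|-t)H]+\lambda\,\mathbb E[H\,t\,\partial_t\Psi_t(G_S)].\tag{7}$$
By (4), the first term equals $-t\,\mathbb E[H\int b_S\,dP]$.

For the second term, observe that for small $u>0$,
$$\Psi_{t/(1-u)}(G_S)=\frac{\Psi_t((1-u)G_S)}{1-u},\qquad (1-u)G_S=(1-|S|u)\,G_S+u\sum_{x\in S}G_{S-x}.$$
The last expression is a convex combination. Using convexity in $G$ and letting $u\downarrow0$, we get
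$$t\,\partial_t\Psi_t(G_S)\le\Psi_t(G_S)+\sum_{x\in S}\big(\Psi_t(G_{S-x})-\Psi_t(G_S)\big).$$
Substitute this in (7) and apply (4). Since $\lambda(\Psi_t(G_S)-\Psi_t(G_{S+x}))=-\log(1-b_S(x))$, the result is
$$tY'(t)\le\lambda\,\mathbb E[H\Psi_t(G_S)]-t\,\mathbb E\Big[H\int\big(b_S+(1-b_S)\log(1-b_S)\big)dP\Big].$$

For $0\le b<1$ we have $b+(1-b)\log(1-b)=\sum_{k\ge2}\frac{b^k}{k(k-1)}\ge b^2/2$. Lemma 4, multiplied by $\theta$, therefore gives
$$tY'(t)\le\theta nY-\theta(1-\theta)\,\mathbb E[H\Psi_t(G_S)].$$
By Jensen's inequality, $\lambda\,\mathbb E[H\Psi_t(G_S)]=\mathbb E[H\log H]\ge Y\log Y$. Thus
$$tY'(t)\le\theta Y\Big(n-\frac{1-\theta}{\lambda}\log Y\Big).$$
The continuous function $Y$ starts at 1, and its right derivative is negative whenever $\log Y>\lambda n/(1-\theta)$. It therefore never exceeds that level. □

### 4.3. A bound for all regions at once

We return to samples of fixed size and combine the lemmas.

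**Theorem 1**
Fix $\delta\in(0,1)$ and $\rho\ge0$. Let $P$ be any distribution on $\mathbb R^d$, with finite covariance if $\rho>0$. Put
$$\Gamma=\min_{0<\theta<1}\Big\{\frac{d_\rho+1}{1-\theta}+\frac{2\log(2/\delta)}{\theta^2}\Big\}.$$
With probability at least $1-\delta$ over an i.i.d. sample of size $m$, every Borel set $C$ satisfies
$$\sqrt{P(C)}\le\sqrt{\hat M_\rho(C)}+\sqrt{\Gamma/m}.\tag{8}$$

*Proof.* Let $S_k$ denote the first $k$ terms of an infinite i.i.d. sequence, and let $N$ be an independent Poisson variable with mean $m$. Since $m$ is an integer, $\Pr[N\le m]\ge1/2$. On this event $\Psi_m(G_{S_N})\ge\Psi_m(G_{S_m})$. Lemma 5, with the minimizing $\theta$, gives
$$\mathbb E\,e^{\lambda\Psi_m(G_{S_m})}\le2Y(m)\le2e^{\lambda n/(1-\theta)}.$$
By Markov's inequality, $\Psi_m(G_{S_m})\le\Gamma$ with probability at least $1-\delta$. Apply Lemma 2. □

Taking $\theta=1/2$ gives $\Gamma\le2(d_\rho+1)+8\log(2/\delta)$. Letting $\theta$ tend to zero slowly gives $\Gamma=(1+o(1))d_\rho$ whenever $\log(2/\delta)=o(d_\rho)$.

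For the K-hyperplane classifier, suppose that $\hat\Sigma+\rho I$ is invertible, and let $\hat\Delta(W)$ be the corresponding Mahalanobis distance from $\hat\mu$ to $\{W^\top x\ge0\}$. Then (8) reads
$$P(W^\top x\ge0)\le\bigg(\frac1{\sqrt{1+\hat\Delta(W)^2}}+\sqrt{\frac\Gamma m}\bigg)^2,$$
simultaneously for all $K$ and all $W$, however they were trained. For data in the unit ball and $\rho>0$ we have $d_\rho\le1/\rho$, so this bound is free of the dimension.

## 5. Lower Bounds

We now show that Theorem 1 is sharp, first for one hyperplane and then for several. We then consider the population minimax risk. Throughout this section $\rho=0$.

### 5.1. A single hyperplane

The first example has nearly zero empirical risk. Its error follows an order-statistic law of the kind that is extremal in scenario optimization (Campi & Garatti, 2008).

**Theorem 2**
For all $d,m\ge1$ and $\varepsilon>0$, there is a distribution on the unit ball of $\mathbb R^d$ for which, almost surely, some half-space $C$ satisfies
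$$\hat M(C)\le\varepsilon,\qquad P(C)\ge1-e^{-U/m}-\varepsilon .$$
Here $U$ is a function of the sample, distributed as a sum of $d$ independent standard exponential variables.

*Proof.* Let $\eta=\varepsilon/d$, and choose $L>1$ with $dL^{-\eta}\le\sqrt\varepsilon$. Set $x[j]=L^{-\xi_j}/\sqrt d$, where the $\xi_j$ are independent standard exponentials. Let $\tau_j$ be the smallest value of $\xi_j$ in the sample. The variables $m\tau_j$ are independent standard exponentials, and we let $U$ be their sum. Define
$$f(x)=\sqrt d\sum_jL^{\tau_j-\eta}\,x[j],\qquad C=\{f\ge1\}.$$
On the sample, $0<f\le dL^{-\eta}$. Thus (1) with $q=f^2$ gives $\hat M(C)\le\varepsilon$. A new point lies in $C$ whenever $\xi_j\le\tau_j-\eta$ for some $j$. Hence
$$P(C)\ge1-\exp\Big(-\sum_j(\tau_j-\eta)_+\Big)\ge1-e^{-U/m}-d\eta .\qquad\square$$

For $1\ll d\ll m$ and $\varepsilon=o(d/m)$, this gives $\sqrt{P(C)}-\sqrt{\hat M(C)}\ge(1-o(1))\sqrt{d/m}$ with probability tending to one. The leading constant in (8) is therefore optimal already for $K=1$.

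For $\delta\le1/2$, the upper $\delta$-quantile of $U$ is at least a constant multiple of $d+\log(1/\delta)$. Any valid replacement for $\Gamma$ is thus at least of order $\min\{m,\,d+\log(1/\delta)\}$.

A single hyperplane also attains the order of the bound at larger error rates.

**Theorem 3**
Let $d\ge2$ and $d/m\le p\le1/2$. There are a distribution on the unit ball and a sample-dependent half-space $C$ with
$$P(C)=p,\qquad \mathbb E\sqrt{\hat M(C)}\le\sqrt p-\tfrac1{10}\sqrt{d/m}.$$

*Proof.* Let $k=\lfloor d/2\rfloor\ge d/3$. Put mass $p/k$ on each of $e_1,\dots,e_{2k}$, and the remaining mass at the origin. Split these $2k$ points into pairs, and from each pair choose the point sampled less often, breaking ties arbitrarily. Let $f$ be the sum of the chosen coordinates and $C=\{f\ge1\}$. Then $P(C)=p$.

The difference $X$ between the two counts in a pair is a sum of $m$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $v=2mp/k\ge1$, and $\mathbb EX^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|X|\ge v^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt v/2$. By (1) with $q=f^2$,
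$$\mathbb E\hat M(C)\le p-\frac k{2m}\,\mathbb E|X|\le p-\frac15\sqrt{\frac{pd}m}.$$
Concavity of the square root completes the proof. □

### 5.2. Several hyperplanes

A union of $K$ half-spaces is the rejection region of a K-hyperplane classifier. It is also the simplest acceptance region of a union of such classifiers. For these sets the whole curve (8) is attained in the limit.

**Theorem 4**
For each $\varepsilon\in(0,1)$ there is an integer $K$ with the following property. Let $d\to\infty$, and let $m$ and $p\in(0,1]$ vary so that $d/(pm)\to\gamma\in(0,1)$. Let $P$ be the distribution of a point that is standard Gaussian with probability $p$ and zero otherwise. With probability tending to one, some union $C$ of $K$ half-spaces satisfies
$$P(C)\ge(1-\varepsilon)p,\qquad \hat M(C)\le(1+\varepsilon)\big(\sqrt p-\sqrt{d/m}\big)^2 .$$

*Proof.* Choose $k$ so that $\{y\in\mathbb R^k:(1+\varepsilon/2)\|y\|^2>k\}$ has standard Gaussian measure greater than $1-\varepsilon$. This set is a countable union of half-spaces. Some finite subunion $E$, of $K$ half-spaces, still has measure greater than $1-\varepsilon$. Both $k$ and $K$ depend only on $\varepsilon$.

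The number $N$ of nonzero sample points satisfies $N/(pm)\to1$ in probability. By the Marchenko–Pastur law (Marchenko & Pastur, 1967), the spectral distribution of $N^{-1}\sum_ix_ix_i^\top$ converges in probability to a law whose support begins at $(1-\sqrt\gamma)^2$. Hence, with probability tending to one, the $k$ smallest eigenvalues of $m^{-1}\sum_ix_ix_i^\top$ are at most $(1+o(1))(\sqrt p-\sqrt{d/m})^2$.

Let the columns of $V$ be corresponding orthonormal eigenvectors, and put $C=\{x:V^\top x\in E\}$. Rotation invariance gives $P(C)\ge(1-\varepsilon)p$. The bound on $\hat M(C)$ follows from (1) with $q(x)=(1+\varepsilon/2)\|V^\top x\|^2/k$. □

Suppose that $d\to\infty$ with $d/m\to\kappa\in(0,1)$, and fix $r>0$. Theorems 1 and 4 show that the worst-case true error of a region with $\hat M(C)\le r$ is asymptotically
$$\min\big\{1,\,(\sqrt r+\sqrt\kappa)^2\big\}.$$
For the upper bound, take $\delta=1/d$. For the lower bound, take any $p$ strictly between $\kappa$ and this value, and then take $\varepsilon$ small.

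### 5.3. The population minimax risk

Theorem 3 of Osadchy et al. (2015) bounds $M(C)-\hat M(C)$. We determine the optimal rate for this quantity under their norm and eigenvalue assumptions. It does not depend on $K$, but the eigenvalue and a logarithm must both remain.

**Theorem 5**

(a) If $\|x\|\le1$ almost surely and $\Sigma\succeq\alpha I$ with $\alpha>0$, then with probability at least $1-\delta$ every Borel set satisfies
$$M(C)\le\hat M(C)+\sqrt{\frac{10\log((d+1)/\delta)}{\alpha m}}.$$

(b) There is an absolute constant $c>0$ with the following property. For $d\ge2$, $0<\alpha\le1/(4d)$ and $m\ge1$, there is a distribution on the unit ball with $\Sigma=\alpha I$ for which, with probability at least $1-e^{-c\sqrt d}$, some half-space $C=\{w^\top x\ge0\}$ satisfies
$$M(C)\ge\hat M(C)+c\min\Big\{1,\sqrt{\frac{\log d}{\alpha m}}\Big\}.$$

*Proof.* (a) Denote the square root by $s$. We may assume $s<1$. The vector $y=(1,\Sigma^{-1/2}(x-\mu))$ has second-moment matrix $I$ and satisfies $\|y\|^2\le5/\alpha$. The matrix Chernoff inequality (Tropp, 2012) gives
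$$\Pr\Big[\lambda_{\min}\Big(\frac1m\sum_iy_iy_i^\top\Big)\le1-s\Big]\le(d+1)e^{-s^2\alpha m/10}=\delta .$$
Outside this event, $(1-s)\int zz^\top dP\preceq G_S/m$. Lemma 1, applied to $(1-s)Q$ for each $Q\in Z(\mu,\Sigma)$, gives $(1-s)M(C)\le\hat M(C)$. The claim follows since $M(C)\le1$.

(b) Put $\beta=4\alpha$. Let $y$ take each of the values $\pm e_1,\dots,\pm e_d$ with probability $\beta/2$, and let it be zero otherwise. Set $x=(y-\sqrt\beta\,\mathbf 1)/2$. Then $\|x\|\le1$ and $\Sigma=\alpha I$. The half-space $C_j=\{x[j]\ge0\}$ is at Mahalanobis distance 1 from the mean, so $M(C_j)=1/2$.

Let $N_j$ count the sample points with $y[j]\ne0$, and put
$$v=\beta m,\qquad s=\tfrac18\sqrt{\log d},\qquad k=\big\lfloor(\sqrt v-s)_+^2\big\rfloor .$$
Call $j$ *good* if $N_j\le k$ and $\sum_iy_i[j]\le0$. For good $j$, inequality (1) with $q=(1+y[j]/\sqrt\beta)^2/4$ gives
$$M(C_j)-\hat M(C_j)\ge\tfrac14(1-k/v)\ge\tfrac14\min\{1,s/\sqrt v\}.$$

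It remains to show that a good index is likely to exist. Let $\Phi$ be the normal distribution function and $\mathrm{kl}$ the binary relative entropy. For integers $0\le k\le\beta m$, the inequality of Zubkov & Serov (2013) gives
$$\Pr[N_j\le k]\ge\Phi\big(-\sqrt{2m\,\mathrm{kl}(k/m,\beta)}\big).$$
Since $\mathrm{kl}(u,\beta)\le(u-\beta)^2/(\beta(1-\beta))$ and $\beta\le1/2$,
$$\sqrt{2m\,\mathrm{kl}(k/m,\beta)}\le\frac{2(v-k)}{\sqrt v}\le4(\sqrt v-\sqrt k)\le4(s+1).$$
For $u\ge0$, $\Phi(-u)$ is at least a constant multiple of $e^{-u^2}$. Also $16(s+1)^2\le\frac12\log d+32$. Hence $\Pr[N_j\le k]\ge c_1/\sqrt d$ for an absolute constant $c_1>0$.

Given the counts, the sums $\sum_iy_i[j]$ are independent and symmetric. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of their expectations. Therefore
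$$\Pr[\text{no good }j]\le\mathbb E\prod_j\big(1-\tfrac12 1[N_j\le k]\big)\le\Big(1-\frac{c_1}{2\sqrt d}\Big)^d\le e^{-c_1\sqrt d/2}.\qquad\square$$

The proof of (a) also shows that $\hat\Sigma\succeq\alpha I/2$ with high probability once $m$ exceeds a large multiple of $(\log d)/\alpha$. The example in (b) thus persists under an eigenvalue assumption on $\hat\Sigma$.

Even for $\alpha=1/(4d)$, a uniform bound on $M-\hat M$ with accuracy $\varepsilon$ needs order $d\log d/\varepsilon^2$ examples, and the requirement grows without limit as $\alpha\downarrow0$. By Theorem 1, order $d/\varepsilon^2$ examples always suffice for $P-\hat M$.

## 6. Conclusions and Future Work

We showed that the empirical minimax risk bounds the true error of every region, under every distribution. For fixed confidence and large $d$, the correction is $(1+o(1))\sqrt{d/m}$ on the square-root scale, and its leading constant is optimal. Estimating the population minimax risk is strictly harder in the worst case.

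Two finer questions remain open. For convex regions at positive risk levels, Theorem 3 matches the upper bound only up to a constant factor, and the exact curve may lie below the one for unions. Also, for fixed confidence our $\Gamma$ is $d+O(d^{2/3})$, while Theorem 2 leaves room for $d+O(\sqrt d)$.
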